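# Gradient Descent Time of AutoEncoders with a Shallow Decoder: Tight Bounds for Step Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An autoencoder sends a signal to a short code and rebuilds the signal from that code. We would like the code to read like the parameter that generated the signal, and we would like the network to learn quickly. This paper shows that these two wishes can conflict, and measures the conflict exactly.

Maxcici [1] proved that step functions can be reconstructed perfectly from a scalar code by a decoder with one hidden ReLU layer. Her experiments left two facts unexplained. With a code affine in the position of the step, 2,500,000 epochs did not reach a solution. And an encoder left free did not choose an affine code.

We ask how many steps are needed to reach a mean squared error $\varepsilon$. We assume that the decoder has one hidden ReLU layer, and that its output layer starts small and follows gradient descent with a constant step below the stability threshold. The width is arbitrary. The encoder and the hidden layer may be trained in any way, and may even be replaced at every step by someone who knows the data.

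For signals of length $n$ and small $\varepsilon\ge C/n$, the least possible number of steps has the following order (Theorem 4.12). The *skew* of a scalar code is a logarithmic measure of how unevenly it is spaced.

| Final code | Linear output | ReLU output |
|---|---|---|
| Scalar, affine in the position | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ |
| Scalar, skew at most $L$, where $4\le L\le\infty$ | $\varepsilon^{-2}+\varepsilon^{-4}/L^2$ | $\varepsilon^{-1}+\varepsilon^{-3}/L^2$ |
| Spread over a region of $\mathbb R^d$ | $\varepsilon^{-1-3/d}$, up to a logarithm | at least $\varepsilon^{-3/d}$ |

Thus any polynomial gain over the affine code requires an exponentially uneven scalar code.

The first column is attained by ordinary gradient descent on all layers, from a designed initialization. The scalar entries of the second column are attained by an artificial schedule. If training decreases the error steadily along a power law, the larger lower bounds of the first column hold for the ReLU output too (Theorem 4.8).

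The method also applies to arbitrary data, when the output is linear and its weights start at zero. On the samples in the middle of a spread code, $T$ steps then achieve essentially no more than $O(T^{d/(d+3)})$ principal components do (Theorem 4.6).

The decay of the spectrum of ReLU features on regularly distributed inputs is known, and so is its effect on training [2, 3, 4]. For networks whose features move, the closest result is by Wojtowytsch and E [5], who bound the speed of gradient flow through the growth of the weight norm. Mulayoff, Michaeli and Soudry [6] use stability to constrain the function reached. Bordelon, Atanasov and Pehlevan [7] find, in a solvable model, that learning features can improve the exponent of the training curve. Autoencoder dynamics have recently been described in linear and mean-field limits [8, 9]. To our knowledge, none of these works gives matching bounds on the number of steps for arbitrary width, moving features and a moving code. Borrowed tools are credited where they are used.

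## 2 Notations

- There are $N$ samples, indexed by $i$, each with $n$ entries, indexed by $j$. They are the rows of $X$. For a set $S$ of samples, $M_S$ is made of the corresponding rows of a matrix $M$.

- $\|M\|$ is the operator norm and $\|M\|_F$ the Frobenius norm. The singular values are $s_1(M)\ge s_2(M)\ge\dots$, continued by zeros.

- $e_r(M)$ is the Frobenius distance from $M$ to the matrices of rank at most $r$. Thus $e_r(X)$ is the error left by $r$ uncentered principal components. We use the standard inequalities
$$s_{p+q-1}(M+M')\le s_p(M)+s_q(M'),\quad s_{p+q-1}(MM')\le s_p(M)s_q(M'),\quad s_{r+q}(M)^2\le \frac{e_r(M)^2}{q}.\tag{1}$$

- $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed parameters $d,\delta,\Lambda,\gamma,c_0$ introduced below. They never depend on $n$, $N$, $\varepsilon$, the width or the skew.

## 3 Data

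**Definition 3.1 (Step Functions).** *The step data consist of the $N=n+1$ samples with $X_{ij}=1$ if $j\ge i$, and $X_{ij}=0$ otherwise. The position of sample $i$ is $\theta=i/N$.*

This is the dataset of [1] with amplitude 1. Cut the rows into $r$ consecutive groups of size at most $\lceil N/r\rceil$. Two rows of one group differ in at most $n/r$ entries. Replacing each row by the first row of its group gives
$$e_r(X)^2\le \frac{2Nn}{r+1}\qquad(r\ge0).\tag{2}$$

## 4 Architecture

We consider the following networks.

(I) The encoder gives each sample a code $z^{(i)}\in\mathbb R^d$. It may be any map.

(II) The hidden layer has any number $m$ of neurons. Its activation matrix is $A_{ip}=\mathrm{ReLU}(\alpha_p\cdot z^{(i)}+\beta_p)$. A neuron with $\alpha_p=0$ serves as an output bias.

(III) The output is $Y=g(AW)$, where $W\in\mathbb R^{m\times n}$ and $g$ is either the identity or, as in [1], the ReLU. For the ReLU, $g'(0)$ may be any number in $[0,1]$.

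(IV) The error is $\mathrm{MSE}=\|Y-X\|_F^2/(Nn)$.

**Definition 4.1 (Run).** *A run of length $T$, with step $\eta>0$ and sharpness $\Lambda$, is a sequence $(A_t,W_t)_{0\le t\le T}$ such that each $A_t$ has the form (II) and*
$$\eta\|A_t\|^2\le\Lambda,\qquad W_{t+1}=W_t+\eta A_t^{\top}\big(g'(A_tW_t)*(X-Y_t)\big).$$
*Here $*$ is the entrywise product. The run is stable if $\Lambda<2$. Its initial size is $\mu_0=\|W_0\|_F^2/(\eta Nn)$.*

The update is a gradient step on $\frac12\|Y-X\|_F^2$. For a linear output, $\|A_t\|^2$ is the top eigenvalue of the Hessian in $W$, so $\Lambda<2$ is the usual stability condition. No relation between $A_t$ and $A_{t+1}$ is required.

### 4.1 Encoder

The step functions are affinely independent, so a one layer affine encoder can give them any codes. We describe a code by its quantiles or by the region it fills.

**Definition 4.2 (Skew).** *For a scalar code and $l=1,\dots,4$, let $q_l$ be the $\lceil lN/5\rceil$-th smallest code. The skew is*
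$$\ell=1+\log\frac{(q_3-q_1)(q_4-q_2)}{(q_2-q_1)(q_4-q_3)}\ \ge1,$$
*with $\ell=\infty$ if the denominator vanishes. The core is $S=\{i:q_2\le z^{(i)}\le q_3\}$. The profile is $\kappa(x)=x^2\max(1,x/\ell)^2$.*

An affine code of the step data has $\ell\le4$ when $N\ge5$. The code $e^{\sigma\theta}$ has skew of order $1+\sigma$. Monotonicity is not assumed anywhere.

**Definition 4.3 (Spread Code).** *A code in $\mathbb R^d$ is $\delta$-spread if there is a closed ellipsoid $E$ that contains at least $\delta N$ codes, and such that every closed half-space meeting the concentric ellipsoid $2E$ contains at least $\delta N$ codes. The core is $S=\{i:z^{(i)}\in E\}$. The profile is $\kappa(x)=x^{1+3/d}$.*

Fine grids in a cube are examples. We say that a code *has profile $\kappa$* if it falls under either definition, and we set $\delta=1/5$ under Definition 4.2. In both cases $|S|\ge\delta N$, $\kappa(1)=1$ and
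$$u^{\min(2,\,1+3/d)}\le\frac{\kappa(ux)}{\kappa(x)}\le u^4\qquad(u,x\ge1).\tag{3}$$

### 4.2 Hidden Layer

No choice of neurons can make the hidden layer well conditioned on the core.

**Lemma 4.4.** *If the code has profile $\kappa$ and core $S$, then $s_k(A_S)^2\le C\|A\|^2/\kappa(k)$ for all $k\ge1$.*

*Proof.* By (1) and (3), it suffices to find, for each $k\le N$, a matrix of rank at most $Ck$ within squared Frobenius distance $C\|A\|^2k/\kappa(k)$ of $A_S$.

Let $\bar a_p$ be the mean of column $p$ of $A$. Testing $A$ against the constant vector, as in [6], gives
$$\sum_p\bar a_p^2\le\|A\|^2/N.\tag{4}$$

*Scalar codes.* Sort $S$ by code and cut it into at most $k$ consecutive groups of size at most $\lceil N/k\rceil$. If $\ell<\infty$, the increasing function
$$\lambda(z)=\log\frac{z-q_1}{q_4-z}$$
varies by $\ell-1$ on $[q_2,q_3]$. In that case, add at most $k$ cuts so that $\lambda$ varies by at most $\ell/k$ on each group.

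A neuron is affine on every group, except possibly one whose range $[z',z'']$ contains its kink $s$ in the interior. Replace the neuron by $0$ on that group. All columns are now affine on each group, so the rank is at most $4k$.

Suppose that $\alpha_p>0$. At least $N/5$ codes are at least $q_4$, so $\bar a_p\ge\alpha_p(q_4-s)/5$. The erased values are therefore at most
$$5\bar a_p\frac{z''-s}{q_4-s}\le5\bar a_p\min(1,\ell/k).$$
For $\ell<\infty$, we used $\frac{z''-s}{q_4-s}\le\log\frac{q_4-s}{q_4-z''}\le\lambda(z'')-\lambda(s)$. The case $\alpha_p<0$ is symmetric, with $q_1$ in place of $q_4$. By (4), the squared error is at most
$$50\|A\|^2k^{-1}\min(1,\ell/k)^2=50\|A\|^2k/\kappa(k).$$

*Spread codes.* After an affine change of the code, $E$ is the unit ball. Call a neuron *crossing* if $\alpha_p\neq0$ and its hyperplane meets $E$. For such a neuron, the half-space $\{\alpha_p\cdot z+\beta_p\ge|\alpha_p|\}$ meets $2E$, so $\bar a_p\ge\delta|\alpha_p|$. Hence
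$$H:=\sum_{p\text{ crossing}}|\alpha_p|^2\le\frac{\|A\|^2}{\delta^2N}.$$
The other neurons are affine on $E$, so we may assume $H>0$.

We group the codes so that both distances and crossings are small, an idea from the approximation of zonoids [10, 11]. Haussler's theorem [12] states that, for any probability measure, a family of sets of VC dimension at most $d$ has at most $e(d+1)(2e/u)^d$ members at pairwise $L^1$ distance at least $u$, for $0<u\le1$.

We identify a point $z$ with the set of open half-spaces that contain it. This family has VC dimension at most $d$, because $d+1$ half-spaces of $\mathbb R^d$ never produce all $2^{d+1}$ membership patterns. We use the average of two probability measures:

- the first gives mass $|\alpha_p|^2/H$ to the half-space on which the crossing neuron $p$ is active;
- the second is the law of $\{z_l>s\}$, with $l$ uniform in $\{1,\dots,d\}$ and $s$ uniform in $[-1,1]$.

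Take $u=k^{-1/d}$ and a maximal $u$-separated set of codes in $E$. This gives at most $Ck$ centers. Each code $z\in E$ has a center $z'$ with two properties: $|z-z'|\le4du$, and the neurons active at exactly one of $z,z'$ satisfy $\sum|\alpha_p|^2\le2uH$.

Replace the value of neuron $p$ at $z$ by $\alpha_p\cdot z+\beta_p$ if it is active at $z'$, and by $0$ otherwise. The new matrix has rank at most $(d+1)Ck$. An entry changes only if the states at $z$ and $z'$ differ, and then by at most $|\alpha_p||z-z'|$. The squared error is at most $32d^2u^3HN\le C\|A\|^2k^{-3/d}$. $\square$

### 4.3 Output Layer

Whatever the features do, a linear output layer grows slowly in the directions where the data have little energy. To cover other situations as well, we introduce two conditions, with fixed $\gamma\in(0,1)$ and $c_0>0$.

- A run *follows a power law to $\varepsilon$* if $\mathrm{MSE}_t\le\varepsilon\big(\frac{T+1}{t+1}\big)^\gamma$ for all $t\le T$.
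- A run *descends* if $\|Y_t-X\|_F^2-\|Y_{t+1}-X\|_F^2\ge c_0\|W_{t+1}-W_t\|_F^2/\eta$ for all $t<T$.

**Lemma 4.5.** *The inequality*
$$e_r(W_T)^2\le\eta\big(\tau\,e_r(X)^2+\mu Nn\big)\qquad\text{for all }r\ge0\tag{5}$$
*holds in each of the following cases.*

*(i) The output is linear and the run is stable. Then $\tau=CT$ and $\mu=\mu_0$.*

*(ii) The output is a ReLU, the run is stable and $X$ is the step data. Then $\tau=0$ and $\mu=\mu_0+CT$.*

*(iii) The output is linear and the run follows a power law to $\varepsilon$. Then $\tau=T$ and $\mu=\mu_0+C\varepsilon T$.*

*(iv) The run descends and follows a power law to $\varepsilon$. Then $\tau=0$ and $\mu=2\mu_0+C\varepsilon T$.*

*Proof.* Let the output be linear. Fix $v\in\mathbb R^n$, and put $w_t=W_tv$, $x=Xv$ and $\rho_t=x-A_tw_t$. Then $w_{t+1}=w_t+\eta A_t^\top\rho_t$, so
$$|w_{t+1}|^2\le|w_t|^2+\eta\big(2\langle\rho_t,x\rangle-(2-\Lambda)|\rho_t|^2\big).\tag{6}$$
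This is the classical estimate for the Widrow–Hoff rule [13]. We apply it separately along each principal direction of the data.

If $\Lambda<2$, the bracket in (6) is at most $|x|^2/(2-\Lambda)$. Sum over $t$, and over an orthonormal basis of the orthogonal complement of the first $r$ right singular vectors of $X$. The left side is then at least $e_r(W_T)^2$, which proves (i).

For any $\Lambda$, the bracket is at most $|x|^2+\Lambda|\rho_t|^2$. The same summation, together with $\sum_{t<T}\mathrm{MSE}_t\le C\varepsilon T$, proves (iii).

For (ii), let $v$ be a coordinate vector, and put $u=A_tw_t$ and $\rho_t=g'(u)*(x-g(u))$. Checking the three possible signs of each entry of $u$ gives $\langle\rho_t,u\rangle\le\langle\rho_t,x-\rho_t\rangle$. So (6) still holds. Summing over $t$ and over the columns gives $\|W_T\|_F^2\le\|W_0\|_F^2+C\eta TNn$.

For (iv), we use the argument of [5] on dyadic blocks of time. By the Cauchy–Schwarz inequality and descent, the steps with $2^l\le t+1<2^{l+1}$ have total length at most
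$$\big(2^l\eta Nn\,\mathrm{MSE}_{2^l-1}/c_0\big)^{1/2}\le C\big(\eta Nn\,\varepsilon\,T^\gamma2^{l(1-\gamma)}\big)^{1/2}.$$
Summing over $2^l\le T$ gives $\|W_T-W_0\|_F^2\le C\eta Nn\,\varepsilon T$. $\square$

### 4.4 Training on Any Data

**Theorem 4.6.** *Let $X$ be any data matrix. Consider a stable run with linear output and $W_0=0$, whose final code has profile $\kappa$ and core $S$. For every $k\ge1$,*
$$\|Y_T-X\|_F\ \ge\ e_{2k}(X_S)-C\sqrt{T/\kappa(k)}\;e_k(X).$$

*Proof.* Write $(A_T)_S=A'+A''$ and $W_T=W'+W''$, where $A'$ and $W'$ are the rank $k$ truncated singular value decompositions. Then $(Y_T)_S-A''W''$ has rank at most $2k$. Hence
$$e_{2k}(X_S)\le\|Y_T-X\|_F+\|A''\|\,\|W''\|_F.$$
Apply Lemma 4.4 and Lemma 4.5(i). $\square$

For a spread code, the factor in front of $e_k(X)$ is as small as we wish once $k$ is a large multiple of $T^{d/(d+3)}$. For a scalar code, the threshold is $\min(T^{1/2},\ell^{1/2}T^{1/4})$.

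### 4.5 Training on Step Functions

A ReLU output can raise the rank of a matrix, so the last proof does not apply to it. In [1, Lemma 4.3], the triangular shape of the data forces the preactivations of a perfect reconstruction to have full rank. We make that argument quantitative with a determinant. Rank bounds for perturbed triangular matrices are also studied in [14].

**Lemma 4.7.** *Let $X$ be the step data and $1/n\le\varepsilon\le c$. Suppose that the code has profile $\kappa$, that $\eta\|A\|^2\le\Lambda$, that $W$ satisfies (5), and that $g(AW)$ has MSE at most $\varepsilon$. Then, for either output,*
$$\tau+\mu/\varepsilon\ge c\,\kappa(1/\varepsilon).$$

*Proof.* Put
$$a=\frac{1}{4(8e)^{4}},\qquad k=\Big\lfloor\frac{\delta^2a^2}{256\,\varepsilon}\Big\rfloor,\qquad h=\Big\lfloor\frac{\delta N}{2k}\Big\rfloor.$$
Since $\varepsilon$ is small, $k$ is large. Since $\varepsilon\ge1/n$, we have $h\ge1$, and hence $h\ge\delta N/(4k)$.

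*Step 1: a random triangular submatrix.* List the core $S$ in increasing order of the index, and take $k$ consecutive blocks of $2h$ elements. In block $l$, choose $j_l$ among the first $h$ elements and $i_l$ among the last $h$, uniformly and independently. Then $j_1<i_1<j_2<\dots<i_k$, so $X_{i_lj_{l'}}=1$ exactly when $l'>l$. Let $A'$ consist of the rows $i_l$ of $A$, and $W'$ of the columns $j_l$ of $W$.

Each pair $(i,j)$ is selected with probability at most $h^{-2}$. The total squared error on the selected entries thus has mean at most $\varepsilon N^2/h^2\le a^2k/16$. With probability at least $3/4$, it is at most $a^2k/4$.

*Step 2: its singular values.* Restricting the best approximations of rank $r$ to the selected rows or columns gives
$$\mathbb E\,e_r(A')^2\le e_r(A_S)^2/h,\qquad \mathbb E\,e_r(W')^2\le e_r(W)^2/h.$$
Lemma 4.4 and (3) give $e_r(A_S)^2\le C\|A\|^2(r+1)/\kappa(r+1)$. Take $r=\lfloor p/2\rfloor$ and use (1), (2) and (5). We obtain
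$$\mathbb E\,s_p(A')^2\le\frac{C\|A\|^2}{h\,\kappa(p)},\qquad\mathbb E\,s_p(W')^2\le\frac{C\eta N^2}{h}\Big(\frac{\tau}{p^2}+\frac\mu p\Big).$$

Apply Markov's inequality with the factor $8k/p$ at each power of two $p\le k$. For each of the two matrices, the total probability of failure is at most $1/4$. We can therefore fix a choice for which these bounds and that of Step 1 all hold.

By monotonicity, the bounds extend to all $p\le k$ with a larger constant. Using (3) and $N/(hk)\le4/\delta$, we get
$$s_p(A')\,s_p(W')\le\xi\,(k/p)^4\quad(p\le k),\qquad\text{where }\ \xi^2=C\,\frac{\tau+\mu k}{\kappa(k)}.\tag{7}$$

*Step 3: its determinant.* At most $a^2k\le k/2$ selected entries have an error of $1/2$ or more. Whenever row $l$ contains such an entry, delete both row $l$ and column $l$. A principal submatrix of size $k'\ge k/2$ remains. We keep the names $A'$ and $W'$ for its factors, which still satisfy (7).

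Consider $\mathbf 1\mathbf 1^\top-A'W'$. Above the diagonal, the target is $1$ and the output exceeds $1/2$. There the output equals the preactivation, so the entry equals the error. On the diagonal the target is $0$, so the entry exceeds $1/2$. Hence
$$\mathbf 1\mathbf 1^\top-A'W'=D+F,$$
where $D$ is lower triangular with $\det D\ge2^{-k'}$, and $\|F\|_F^2\le a^2k/4$.

Suppose that $\xi\le a/2$. By (1),
$$s_{3p-1}(D)\le s_p(A')s_p(W')+s_p(F)\le a(k/p)^4.$$
It follows that $s_p(D)\le a(4k/p)^4$ for $p\ge2$. Also $s_1(D)\le k+ak^4\le(4k)^4$. Since $k'!\ge(k'/e)^{k'}$ and $k\le2k'$,
$$2^{-k'}\le\prod_{p\le k'}s_p(D)\le a^{-1}\big(a(8e)^4\big)^{k'}=a^{-1}4^{-k'}.$$
This is false for large $k$. So $\xi>a/2$, and the lemma follows from $c/\varepsilon\le k\le1/\varepsilon$ and (3). $\square$

**Theorem 4.8.** *Let $1/n\le\varepsilon\le c$. Consider a run on the step data with $\mathrm{MSE}_T\le\varepsilon$, whose final code has profile $\kappa$.*

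*(i) If the run is stable and the output is linear, then $T+\mu_0/\varepsilon\ge c\,\kappa(1/\varepsilon)$.*

*(ii) If the run is stable and the output is a ReLU, then $T+\mu_0\ge c\,\varepsilon\,\kappa(1/\varepsilon)$.*

*(iii) Suppose that the run follows a power law to $\varepsilon$ and, if the output is a ReLU, that it descends. Then the bound in (i) holds for any fixed $\Lambda$, including $\Lambda\ge2$.*

*Proof.* Insert the four cases of Lemma 4.5 into Lemma 4.7. $\square$

Perfect reconstruction is covered by taking $\varepsilon=1/n$, for $n$ large.

### 4.6 Handcrafted Runs

We now build runs that meet these bounds. Throughout this section, $X$ is the step data, $\Lambda\in(1,2)$ and $C/n\le\varepsilon\le c$.

For $0\le\sigma\le1/\varepsilon$, put $\zeta(x)=(e^{\sigma x}-1)/\sigma$, with $\zeta(x)=x$ if $\sigma=0$. Put $\bar\sigma=\max(1,\sigma)$. Let $0\le\Delta\le x\le1$ with $x>0$. The ratio $\zeta(x-\Delta)/\zeta(x)$ is at most $e^{-\sigma\Delta}$, and by convexity it is at most $1-\Delta$. Therefore
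$$1-\frac{\zeta(x-\Delta)}{\zeta(x)}\ge\tfrac12\min(1,\bar\sigma\Delta).\tag{8}$$

We use the codes $\zeta(\theta)$ and $-\zeta(1-\theta)$, which are affine when $\sigma=0$. For both, the fraction in Definition 4.2 is at most $3(1+2e^\sigma)$. So their skew is less than $\sigma+4$.

#### 4.6.1 Scalar Code with Linear Output

**Proposition 4.9.** *With the code $\zeta(\theta)$, a fixed hidden layer and a linear output, a stable run from $W_0=0$ reaches $\mathrm{MSE}<\varepsilon$ in at most $C\varepsilon^{-4}/\bar\sigma^2$ steps.*

*Proof.* Let $k=\lceil8/\varepsilon\rceil\le N$ and $t_p=\zeta(p/k)$. Use the neurons $\mathrm{ReLU}(1-z/t_p)$ for $1\le p\le k$. Their values lie in $[0,1]$, so the step $\eta=1/(Nk)$ gives $\eta\|A\|^2\le1$.

For an entry $j$ with $(p-1)/k\le j/N<p/k$, consider the ramp
$$\frac{\mathrm{ReLU}(t_p-z)-\mathrm{ReLU}(t_{p-1}-z)}{t_p-t_{p-1}}.$$
It takes values in $[0,1]$, and it equals $X_{ij}$ for all but at most $2N/k$ samples. By (8), it combines at most two neurons, with coefficients of size at most $2k/\bar\sigma$. These ramps define a matrix $W^*$ with $\|W^*\|_F^2\le8nk^2/\bar\sigma^2$.

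For $\eta\|A\|^2\le1$ and $W_0=0$, the standard bound for convex gradient descent is
$$\|AW_T-X\|_F^2\le\|AW^*-X\|_F^2+\|W^*\|_F^2/(\eta T).$$
Hence $\mathrm{MSE}_T\le2/k+8k^3/(\bar\sigma^2T)$, which proves the claim. $\square$

#### 4.6.2 Scalar Code with ReLU Output

An inactive ReLU output receives no gradient. The next run uses this to update neighbouring entries differently, which a linear output cannot do.

**Proposition 4.10.** *With a ReLU output, there is a stable run with scalar codes, $\mu_0\le4$ and final code $-\zeta(1-\theta)$ that reaches $\mathrm{MSE}\le\varepsilon$ in at most $C\varepsilon^{-3}/\bar\sigma^2$ steps.*

*Proof.* Take $\eta=1$, $R=560/(\varepsilon\bar\sigma)\ge560$, and $k=\lceil C/\varepsilon\rceil$ with $C$ large. Put $\theta_b=(b/k)^{2/3}$. For $1\le b\le k$, block $b$ consists of the entries $j$ with $\theta_{b-1}\le j/N<\theta_b$.

Let $J$ be the power of two in $(k,2k]$. Choose subsets $B_1,\dots,B_k$ of a set of $J$ labels, with sizes $J/2$ and pairwise intersections of size $J/4$. The supports of distinct nonzero linear forms on $\mathbb F_2^{\log_2J}$ will do.

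The hidden layer has one neuron for each label, two neurons called $+$ and $-$, neurons $o_1,\dots,o_k$, and a bias neuron. We write $\mathbf e_p$ for the coordinate vector of neuron $p$.

*The update rule.* Before the final time we use $A_t=\mathbf a v^\top$. Here $\mathbf a$ is the unit vector proportional to $(i^{-1/3})_{i\le N}$, and $v\ge0$ depends on $t$ and satisfies $|v|\le1$. This has the form (II), with code $\mathbf a$. The bias coordinate of $v$ is always $0$. The numbers $x_j=\sum_{i\le j}\mathbf a_i$ satisfy
$$\sqrt{N/3}\,(j/N)^{2/3}\le x_j\le\sqrt N.$$
Let $\omega$ be column $j$ of $W$ divided by $x_j$. One step leaves $\omega$ unchanged if $v\cdot\omega<0$. It replaces $\omega$ by $\omega+(1-v\cdot\omega)v$ if $v\cdot\omega>0$.

*Initialization.* In block $b$, the label coordinates of $\omega$ are $J^{-1/2}$ on $B_b$ and $-J^{-1/2}$ elsewhere, and $\omega_+=1$. The bias weight in $W$ is $\sqrt{2N}$, except in block 1, where it is $0$. All other weights vanish. Thus $\mu_0\le4$.

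*Growth.* Suppose that coordinate $p$ is positive for some entries and negative for the others. The step $v=\mathbf e_p$ sets the positive values to $1$. If their common value is $y\ge1$, the step $v=\mathbf e_p/(2y)$ changes it to $y+1/(4y)$. So they can be brought to any prescribed $y\ge1$ in $O(y^2)$ steps, by shortening the last step. The negative values do not move.

In this way, raise the positive values of each label coordinate to $R$, and raise $\omega_+$ to $2+4R\sqrt J$. The step $v=(\mathbf e_++\mathbf e_-)/2$ then gives $\omega_-=-R\sqrt J$ for every entry. All of this takes $O(JR^2)$ steps.

*Routing.* For $b=1,\dots,k$, take one step with
$$v=J^{-1/2}\mathbf 1_{B_b}+\tfrac14\mathbf e_-+\tfrac12\mathbf e_{o_b}.$$
In block $b$ we have $v\cdot\omega=R\sqrt J/4$, while in every other block $v\cdot\omega\le-1/4$. Earlier routing steps do not spoil this inequality, since they only decrease coordinates. At the end, block $b$ has $\omega_{o_b}\le-R\sqrt J/16$, and $\omega_{o_{b'}}=0$ for $b'\ne b$.

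*Final features.* Use the code $z=-\zeta(1-\theta)$. Give the bias neuron the value $(2N)^{-1/2}$. For $2\le b<k$, give neuron $o_b$ the value
$$\tfrac15\theta_{b-1}^{-2/3}(Nk)^{-1/2}f_b,\qquad f_b=\mathrm{ReLU}\Big(1+\frac z{\zeta(1-\theta_b)}\Big)\in[0,1].$$
Set all other neurons to zero, and put $f_k=0$. The run is stable, because
$$\|A_T\|_F^2\le\frac12+\frac1{25k}\sum_{1\le b<k}(b/k)^{-8/9}\le\frac12+\frac9{25}<1.$$

In block 1 the output is $0$. In block $b\ge2$ it is $\mathrm{ReLU}(1-G_jf_b)$, with $G_j\ge R/(80\sqrt3)\ge R/140$. It equals $1$ for $\theta\le\theta_b$. By (8), it equals $0$ for $\theta\ge\theta_b+\varepsilon/2$.

Write $w_b=\theta_b-\theta_{b-1}$. Block $b$ has at most $Nw_b+1$ entries. Each is wrong on at most $N(w_b+\varepsilon/2)$ samples, by at most $1$. Since $\sum_bw_b^2\le C/k$,
$$\mathrm{MSE}_T\le C/k+1/n+\varepsilon/2\le\varepsilon.$$
The length of the run is $O(kR^2)=O(\varepsilon^{-3}/\bar\sigma^2)$. $\square$

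#### 4.6.3 Vector Code with Linear Output

**Proposition 4.11.** *For each $d$ there is $\delta_d>0$ with the following property. With a suitable $\delta_d$-spread code in $\mathbb R^d$, a fixed hidden layer and a linear output, a stable run from $W_0=0$ reaches $\mathrm{MSE}<\varepsilon$ in at most $C\varepsilon^{-1-3/d}\log(1/\varepsilon)$ steps.*

*Proof.* Let $r=\lceil(4/\varepsilon)^{1/d}\rceil$. Cut the samples into $r^d\le N$ consecutive groups whose sizes differ by at most one. Send the groups to the distinct points $z_l$ of the grid $\{1/r,\dots,1\}^d$.

Let $E$ be the ball of radius $1/8$ at the center of the unit cube. Every half-space that meets $2E$ contains a ball of radius $1/8$ inside the cube. For large $r$, the code is therefore $\delta_d$-spread.

Draw neurons $\mathrm{ReLU}(\phi\cdot z-s)$, with $\phi$ uniform on the unit sphere and $s$ uniform in $I=[-\sqrt d-2,\sqrt d+2]$. Let $G$ be the second moment matrix of one such neuron on the grid. Its norm is at most its trace, so $\|G\|\le Cr^d$.

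To bound $G$ from below, fix a vector $y$ and put
$$f_\phi(s)=\sum_ly_l\,\mathrm{ReLU}(\phi\cdot z_l-s),\qquad P(\xi)=\sum_ly_le^{-\mathrm i\xi\cdot z_l}.$$
Then $f_\phi''$ is the sum of the point masses $y_l$ at $\phi\cdot z_l$. Let $\psi\ge0$ be a nonzero smooth even function supported in $|s|\le1/(\pi\sqrt d)$, and put $\psi_r(s)=\psi(rs)$. Note that $\hat\psi\ge c$ on $[-\pi\sqrt d,\pi\sqrt d]$.

The function $\psi_r\star f_\phi''=\psi_r''\star f_\phi$, where $\star$ is convolution, vanishes for $|s|>\sqrt d+1$. Young's inequality therefore gives
$$\|\psi_r\star f_\phi''\|_2\le Cr\|f_\phi\|_{L^2(I)}.$$
On the other hand, Plancherel's identity and polar coordinates give
$$\mathbb E_\phi\|\psi_r\star f_\phi''\|_2^2=\frac{c}{r^2}\int_{\mathbb R^d}\hat\psi(|\xi|/r)^2\,\frac{|P(\xi)|^2}{|\xi|^{d-1}}\,d\xi\ \ge\ \frac{c}{r^{d+1}}\int_{[-\pi r,\pi r]^d}|P|^2\ \ge\ \frac{c|y|^2}{r}.$$
The last step is Parseval's identity. Hence $y^\top Gy\ge cr^{-3}|y|^2$.

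By the law of large numbers, some finite set of neurons has a Gram matrix on the grid with condition number at most $Cr^{d+3}$. The columns of $A$ then span the vectors that are constant on each group. Since the group sizes are comparable, the nonzero eigenvalues of $AA^\top$ are within a factor $Cr^{d+3}$ of each other. With $\eta=\|A\|^{-2}$, we obtain
$$\mathrm{MSE}_T\le r^{-d}+\exp(-cT/r^{d+3}).\qquad\square$$

#### 4.6.4 Training All Layers

The bounds of Propositions 4.9 and 4.11 are also attained by gradient descent on all layers with a single step size. Multiply the encoder's parameters and the slopes $\alpha_p$ by $M$. Multiply the biases $\beta_p$ by $M^2$, the matrix $W$ by $M^{-2}$, and the step by $M^{-4}$. The network computes the same function. In the original variables, $W$ has step $\eta$, and every other parameter has step at most $\eta M^{-6}$.

Backpropagated gradients are bounded on bounded sets, and the update of $W$ is continuous in all parameters. So, for fixed $T$, the iterates converge to those of the frozen run as $M\to\infty$. The conditions on the error, sharpness, skew and spread all have some slack, so they hold for large $M$.

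### 4.7 Least Training Time

Fix $\Lambda\in(1,2)$. For a class of codes, let $T^*$ be the least length of a run on the step data, of any width and with $\mu_0\le4$, that ends with $\mathrm{MSE}\le\varepsilon$ and a code in that class.

**Theorem 4.12.** *Let $C/n\le\varepsilon\le c$.*

*(i) For scalar codes of skew at most $L$, where $4\le L\le\infty$,*
$$T^*\asymp\varepsilon^{-2}+\frac{\varepsilon^{-4}}{L^2}\ \ \text{with linear output},\qquad T^*\asymp\varepsilon^{-1}+\frac{\varepsilon^{-3}}{L^2}\ \ \text{with ReLU output}.$$
*For affine codes, the orders are $\varepsilon^{-4}$ and $\varepsilon^{-3}$. The implied constants depend only on $\Lambda$.*

*(ii) For $\delta$-spread codes in $\mathbb R^d$, with fixed $\delta\le\delta_d$ and linear output,*
$$c\,\varepsilon^{-1-3/d}\le T^*\le C\,\varepsilon^{-1-3/d}\log(1/\varepsilon).$$
*With ReLU output, $T^*\ge c\,\varepsilon^{-3/d}$.*

*Proof.* The lower bounds come from Theorem 4.8. The term $\mu_0\le4$ is absorbed for small $\varepsilon$, because $\varepsilon\kappa(1/\varepsilon)\ge\varepsilon^{-\min(1,3/d)}$. The upper bounds come from Propositions 4.9 to 4.11. In (i) we take $\sigma=\min(L-4,1/\varepsilon)$, or $\sigma=0$ for affine codes. $\square$

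**Corollary 4.12.1.** *Let $1/n\le\varepsilon\le c$. Suppose that a stable run on the step data, with $\mu_0\le4$, reaches error $\varepsilon$ in $T$ steps with a scalar code. Then the final skew is at least $c\sqrt{\varepsilon^{-4}/T}$ for a linear output, and at least $c\sqrt{\varepsilon^{-3}/T}$ for a ReLU output.*

*Proof.* Use $\kappa(x)\ge x^4/\ell^2$ in Theorem 4.8. $\square$

So a run that is $K$ times faster than the affine rate, for $K$ large, must end with two adjacent gaps $q_{l+1}-q_l$ whose ratio is at least $e^{c\sqrt K}$, or with a vanishing gap.

For $d\ge2$, some assumption on the code is necessary. Take $z^{(i)}=(i,i^2)$. The neurons $\mathrm{ReLU}(1-p^2+2pz_1-z_2)$, for $1\le p\le N$, give $A=I_N$. With a linear output, one step with $\eta=1$ reconstructs the data perfectly.

### 4.8 Conclusion

We determined, up to constants, the least number of stable gradient steps of the output layer that a decoder with one hidden layer needs to learn step functions from a scalar code. Affine codes are slow at every width and for every way of training the inner layers. A faster scalar code must be exponentially uneven, and the trade-off is exact. With a linear output, we also determined the exponent for spread codes in every dimension.

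Some questions raised by the experiments of [1] remain open. We do not cover RMSprop, which is used there, or momentum in the output layer. Our constants are too small to give a numerical prediction at $n=128$. Finally, we proved that fast training requires a nonlinear code, but not that gradient descent from a random initialization finds one.

## References

[1] H. Maxcici. *Study of AutoEncoders for Step Functions.* Report supervised by A. Newson and Y. Traonmilin, Télécom Paris, 2022.

[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

[3] Q. Hong, J. W. Siegel, Q. Tan, J. Xu. On the activation function dependence of the spectral bias of neural networks. arXiv:2208.04924.

[4] S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Why shallow networks struggle with approximating and learning high frequency. arXiv:2306.17301.

[5] S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Trans. Artificial Intelligence* 1, 2020.

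[6] R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: a view from function space. *NeurIPS*, 2021.

[7] B. Bordelon, A. Atanasov, C. Pehlevan. How feature learning can improve neural scaling laws. *ICLR*, 2025.

[8] E. Golikov, Y. Gusev, D. Yarotsky. A prism hierarchy of learning regimes in large linear autoencoders. arXiv:2606.05335.

[9] S. Das, R. Bilas, P. Esser, S. Mukherjee. Beyond linear and overcomplete regimes: a mean-field analysis of bottleneck autoencoders. arXiv:2606.07120.

[10] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[11] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

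[13] N. Cesa-Bianchi, P. M. Long, M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7, 1996.

[14] *Perturbed triangular matrices have high rank: proof and applications.* arXiv:2612.14876.
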